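# Mealy Machines and DFAs on the Same Sample: One Optimum Does Not Reveal the Other

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set of positive and negative examples can be explained by a deterministic finite automaton (DFA) or by a Mealy machine. In both models, finding a smallest explanation is NP-hard. The two optima differ by a factor of at most two, and Lingg, de Oliveira Oliveira and Wolf showed that overlooking this difference has invalidated published proofs. We ask whether one optimum says anything more about the other, and we show that it does not. Any two polynomially bounded NP minimization functions with $f\le g\le 2f$ are, up to a known common factor, exactly the two optima of an efficiently computable prefix-closed binary sample. Hence, given a minimum Mealy machine with $k$ states, it is NP-hard to tell whether a minimum DFA has $k$ or $2k$ states, and the reverse direction is equally hard. Deciding whether the optima coincide is $\Theta_2^p$-complete. With $r$ letters and $r$ labels, the same results hold with the factor $r$.

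**Keywords:** Automata Learning, Mealy Machines, Hardness of Approximation, Bounded Queries

## 1. Introduction

A consistency problem takes a finite sample of labelled words and asks for a small machine that reproduces the labels. Gold (1978) and Angluin (1978) proved such problems NP-hard. For DFAs, Pitt and Warmuth (1993) ruled out approximation within any polynomial of the optimum unless $\mathsf P=\mathsf{NP}$. Chalermsook et al. (2014) proved hardness of approximation within $n^{1-\varepsilon}$ for samples of size $n$. Zhang (2020) showed NP-hardness for prefix-closed samples. Dumitru et al. (2026) showed, for DFAs and for Mealy machines, inapproximability on prefix-closed binary samples and NP-hardness on the prefixes of a single binary word.

Lingg et al. (2022) pointed out that Gold's theorem concerns Mealy machines, and that two published transfers of his reduction to DFAs fail because a Mealy machine can have fewer states. They repaired the proof by constructing a different sample. This leads to a question about keeping the sample. Suppose that the problem has been solved optimally in one model. *How much does that help in the other model?*

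For a completely specified regular language, it helps fully: one converts the machine and minimizes the result. For a finite sample, doubling the states of a minimum Mealy machine gives a 2-approximation of the minimum DFA, which is far better than what can be computed unaided. The inapproximability results above do not tell us whether this factor can be improved, since their gaps hide both optima at once. To our knowledge, the complexity of comparing the two optima has not been studied.

We answer the question by showing that a reduction can prescribe both optima exactly, up to a common scale, subject only to the factor-two bound. It follows that saving even one state over the standard conversion is NP-hard in either direction, even when half of the states can be saved. We also determine the complexity of deciding whether the optima are equal, with and without a promised gap. All of this holds for binary samples that are prefix-closed, that is, for sets of input-output traces.

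Section 2 fixes notation, Section 3 proves the main theorem, and Section 4 derives its consequences.

## 2. Preliminaries

We write $[n]=\{0,\dots,n-1\}$, and $|v|_e$ for the number of occurrences of a letter $e$ in a word $v$. Fix $r\ge2$ and the alphabet $\Sigma=\{b_0,\dots,b_{r-1}\}$, and abbreviate $a=b_0$ and $b=b_1$. A *sample* $S$ assigns labels from $[r]$ to a finite set of words over $\Sigma$, called its domain. It is *prefix-closed* if its domain is.

A *machine* has a finite state set $Q$, an initial state, and a total transition function $\delta\colon Q\times\Sigma\to Q$. A *Moore machine* has an output in $[r]$ on every state, and its value on a word is the output of the state reached. A *Mealy machine* has an output on every transition, and its value on a nonempty word is the output of the last transition. A machine is *consistent* with $S$ if its value equals the label on every word of the domain, the empty word being ignored for Mealy machines. For $r=2$, samples are positive and negative examples over $\{a,b\}$, and Moore machines are DFAs.

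Let $\mathrm{me}(S)$ and $\mathrm{mo}(S)$ be the least numbers of states of a consistent Mealy machine and a consistent Moore machine. Then
$$\mathrm{me}(S)\le \mathrm{mo}(S)\le r\cdot\mathrm{me}(S).\tag{1}$$
For the first inequality, give each transition the output of its target. For the second, store the latest output in the state.

**Definition 1 (Same-Size).**
Input: A sample $S$.
Question: Is $\mathrm{me}(S)=\mathrm{mo}(S)$?

**Definition 2.** A *cost function* is a map $f\colon\{0,1\}^*\to\{1,2,\dots\}$ that is bounded by a polynomial in the input length and satisfies $\{(x,k)\mid f(x)\le k\}\in\mathsf{NP}$.

These are the optima of polynomially bounded NP minimization problems (compare Krentel, 1988). Both $\mathrm{me}$ and $\mathrm{mo}$ are examples. Each cost function comes with a fixed verifier, so that we can speak of *certificates* for $f(x)\le k$.

The class $\Theta_2^p$ consists of the languages decidable in polynomial time with one round of parallel queries to SAT. Allowing only $O(\log n)$ queries in this round gives the class $\mathsf P^{\mathsf{NP}}_{\parallel}[\log]$.

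## 3. Main Result

The functions $\mathrm{me}$ and $\mathrm{mo}$ are cost functions satisfying (1). We show that they simulate every such pair.

**Theorem 3.** *Let $f,g$ be cost functions with $f\le g\le rf$, and let $H=H(|x|)$ be an integer polynomial bound on $g(x)$. From $x$ one can compute in polynomial time a prefix-closed sample $S$ and a positive integer $K$ such that*
$$\mathrm{me}(S)=K\cdot f(x)\qquad\text{and}\qquad \mathrm{mo}(S)=K\cdot g(x).$$
*Given in addition integers $i\le j\le\min(ri,H)$ and certificates for $f(x)\le i$ and $g(x)\le j$, one can compute in polynomial time a Mealy machine with $Ki$ states and a Moore machine with $Kj$ states, both consistent with $S$.*

The intended machines store a position on a cycle of $a$-transitions, a register, and the last letter read. The last letter always affects the current label, so a Moore machine must keep it. It affects later labels only for certain register values, so a Mealy machine can forget it elsewhere. This lets us set the two sizes separately. To exclude smaller machines, we attach formulas to pairs of words so that the two words can share a state only if their formula is satisfiable.

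The $a$-cycle comes from Gold (1978) and Lingg et al. (2022). Long unary paths that multiply a state count are also used by Dumitru et al. (2026). The formulas are enforced by the next lemma, which is a version of the counter argument of Pitt and Warmuth (1993). We prove it in the form we need.

For a 3CNF formula $\psi$ with variables $y_1,\dots,y_n$, let $E=\{e_0,\dots,e_n\}$. For an assignment $\beta\in\{0,1\}^n$, a prime $p$ and a word $v\in E^*$, put
$$\mathrm{val}_\beta(v)=|v|_{e_0}+\sum_{k=1}^n\beta_k|v|_{e_k}\ \in\mathbb Z_p .$$

**Lemma 4.** *Given $\psi$ and a prime $p>7$, one can compute in time polynomial in $|\psi|$ and $p$ a word $\omega\in E^*$ and a set $R\subseteq E^*$ with the following properties.*

*(i) For every $\beta$ we have $\mathrm{val}_\beta(\omega)=0$. If $\beta$ satisfies $\psi$, then $\mathrm{val}_\beta(v)\ne0$ for all $v\in R$.*

*(ii) Suppose that $\psi$ is unsatisfiable, and that the prefixes of $\omega$ reach fewer than $p^2$ states in some deterministic automaton over $E$. Then some $v\in R$ reaches the same state as $\omega$.*

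*Proof.* Let $\omega=\omega_1\cdots\omega_n$ with $\omega_k=(e_0^pe_k)^p$. A *pumping* for a clause $C$ is a word obtained from $\omega$ as follows. For each variable $y_k$ of $C$, choose an occurrence of a factor $v_k$ in $\omega_k$ and a number $m_k\in[p]$, and replace that occurrence by $v_k^{1+m_k}$. The result has value $\sum_k m_k\mathrm{val}_\beta(v_k)$, which depends only on the variables of $C$.

Let $R$ contain, for each clause $C$, the pumpings for $C$ whose value is nonzero under all assignments satisfying $C$. Clauses have at most three variables, so $R$ is computable in polynomial time. Property (i) is immediate.

For (ii), fix $k$. Two of the $p^2$ prefixes
$$\omega_1\cdots\omega_{k-1}(e_0^pe_k)^\mu e_0^\nu\qquad(\mu,\nu\in[p])$$
reach the same state. The factor $v_k$ between them therefore labels a loop. Its value is $\nu'+\mu'\beta_k$ for some $(\mu',\nu')\ne(0,0)$ in $\mathbb Z_p^2$, so it does not vanish for both choices of $\beta_k$. Choose $\beta_k^*\in\{0,1\}$ such that the value is nonzero when $\beta_k\ne\beta^*_k$.

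The assignment $\beta^*$ falsifies some clause $C$, say with $d\le3$ variables. At most seven assignments to these variables satisfy $C$. Each differs from $\beta^*$ on a variable of $C$, and so gives a nonzero linear form $(m_k)\mapsto\sum_k m_k\mathrm{val}_\beta(v_k)$ on $\mathbb Z_p^d$. The kernels of these forms cover at most $7p^{d-1}<p^d$ points. A point outside all kernels defines a pumping in $R$. As only loops were repeated, it reaches the same state as $\omega$. $\square$

We now prove Theorem 3.

**Probes and tests.** By the Cook–Levin theorem, we can compute for each $k\in[H]$ two 3CNF formulas $\phi_k$ and $\gamma_k$ that are satisfiable exactly if $f(x)\le k$ and $g(x)\le k$, respectively. We let $\phi_k$ guess a number $i\le k$ and a certificate for $f(x)\le i$. Thus such a certificate efficiently yields a satisfying assignment of every $\phi_k$ with $k\ge i$. We do the same for $\gamma_k$. Choose a prime $p$ with $4rH<p\le8rH$, and let $D=4p$.

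A *probe* is a triple $X=(s,k,o)\in[DH]\times[r]\times[r]$, and $s$ is its *index*. It is a *Moore probe* if $k=0$ and a *Mealy probe* if $k=o$. A *test* is a triple $T=(X,Y,\psi)$, where $X,Y$ are probes whose indices $s,t$ have the same parity and one of the following holds:

- $X,Y$ are Moore probes, $s<t$, and $\psi=\gamma_{\lfloor t/D\rfloor}$;
- $X,Y$ are distinct Mealy probes, $s\le t$, and $\psi=\phi_{\lfloor t/D\rfloor}$.

A test with $s=t$ is *diagonal*. For each test $T$, we apply Lemma 4 to its formula over a private alphabet $E_T$ and obtain $\omega_T$ and $R_T$.

**The words of the sample.** The *instructions* are the symbols $\mathsf{inc}$, $\mathsf{out}$, and $\mathsf{swap}_k$ for $k\in[r]$, together with $\mathsf{in}_T$ and the letters of $E_T$ for every test $T$. For each of these we add a formal inverse $\bar c$, with $\bar{\bar c}=c$. Let $L$ be the total number of instructions, and identify them with the elements of $[L]$. Instruction sequences are encoded by the morphism
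$$h(c)=a^c\,b\,a^{2L-c}.$$
Note that $h(c)$ ends with $a^L$. For $\ell\in[L]$, a probe $X=(s,k,o)$ and a test $T$, let
$$
u_\ell(X)=\begin{cases}h(\mathsf{inc}^s\,\mathsf{swap}_k)\,a^\ell&\text{if }o=0,\\ h(\mathsf{inc}^s\,\mathsf{swap}_k\,\bar\ell)\,a^\ell\, b_o&\text{if }o\ne0,\end{cases}
$$
$$
z_\ell(T)=\begin{cases}a^{L-\ell}\,h(\mathsf{in}_T)&\text{if $T$ is not diagonal},\\ b\,a^{L-\ell}\,h(\bar\ell\;\mathsf{in}_T)&\text{if $T$ is diagonal}.\end{cases}
$$
The *base words* are all words $u_\ell(X)$ and, for every $\ell\in[L]$ and every test $T=(X,Y,\psi)$, the words
$$u_\ell(X)\,z_\ell(T)\,h(\omega_T\,\mathsf{out}),\tag{2}$$
$$u_\ell(Y)\,z_\ell(T)\,h(v\;\mathsf{out})\qquad(v\in R_T).\tag{3}$$
The domain of $S$ consists of the words $ua^m$, where $u$ is a prefix of a base word and $0\le m\le L$. It is prefix-closed and computable in polynomial time. We set $K=rLD$. By the choice of $p$,
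$$KH=4rH\cdot Lp<Lp^2.\tag{4}$$
The labels will be read off the machines that we define next.

**The intended machines.** Suppose that $i\le j\le\min(ri,H)$ and that certificates for $f(x)\le i$ and $g(x)\le j$ are given. Let $W=\mathbb Z_{Dj}$, represented by $[Dj]$. Residues modulo $4$ are well defined on $W$. An index is reduced modulo $Dj$ whenever it is used as an element of $W$. Inequalities below are between integers.

For $k\in[r]$, let $\rho_k$ be the permutation of $W$ that exchanges $w$ and $w+kDi$ whenever $w<Di$ and $w+kDi<Dj$, and fixes all other elements. In particular, $\rho_0$ is the identity.

Call $(w,o)\in W\times[r]$ *special* if $w<Di$ and $w+oDi\ge Dj$. Special pairs have $o\ne0$. The map $(w,o)\mapsto w+oDi$ is a bijection from $[Di]\times[r]$ to $[rDi]$, so there are exactly $rDi-Dj$ special pairs. Put $\theta(w,o)=o$ for special pairs and $\theta(w,o)=0$ otherwise.

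Consider a test $T=(X,Y,\psi)$ with indices $s,t$ and $X=(s,k,o)$. Define $w_X\in W$ by
$$
w_X=\begin{cases}\rho_k(s)&\text{if $T$ is not diagonal},\\ \rho_k(s)+4\theta(\rho_k(s),o)&\text{if $T$ is diagonal},\end{cases}
$$
and define $w_Y$ in the same way from $Y$. Both have the parity of $t$.

**Claim 1.** *If $w_X=w_Y$, then the certificates yield a satisfying assignment of $\psi$.*

*Proof.* For a test of the first kind, $w_X=w_Y$ means $s\equiv t\pmod{Dj}$. Since $s<t$, we get $\lfloor t/D\rfloor\ge j$, as required.

For a test of the second kind, it suffices to show that $t<Di$ implies $w_X\ne w_Y$. If $s<t<Di$, then the representatives of $w_X$ and $w_Y$ are congruent to $s$ and $t$ modulo $Di$, so they differ.

If $s=t<Di$, then the probe $(t,o,o)$ gives $t+oDi$ when $(t,o)$ is not special, and $t+4o$ when it is. The values of the first form are distinct elements of $[Dj]$, all congruent to $t$ modulo $D$. For the second form we have $0<4o<D$. Hence those values differ modulo $D$ from each other and from $t$. $\square$

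We assign a permutation $\pi_c$ of $W$ to each instruction $c$, with $\pi_{\bar c}=\pi_c^{-1}$.

- $\pi_{\mathsf{inc}}(w)=w+1$, and $\pi_{\mathsf{swap}_k}=\rho_k$.
- $\pi_{\mathsf{out}}$ exchanges $4m+1$ and $4m+2$ for every $m$, and fixes all other elements.
- For a test $T$ as above, $\pi_{\mathsf{in}_T}$ sends $w_X$ to $2$, sends $w_Y$ to $0$ if $w_Y\ne w_X$, and satisfies $\pi_{\mathsf{in}_T}(w)\equiv w+t\pmod 2$ for all $w$. Such a permutation exists because $w_X\equiv w_Y\equiv t\pmod2$ and $W$ has equally many even and odd elements.
- For $e\in E_T$, let $\pi_e=\sigma^{\mathrm{val}_\beta(e)}$, where $\sigma$ is the $p$-cycle $(2\ \ 4\ \ 8\ \ 12\ \cdots\ 4(p-1))$. If $w_X=w_Y$, then $\beta$ is the assignment from Claim 1. Otherwise $\beta$ is the all-zero assignment.

The Moore machine $A$ has the states $(\ell,w,o)\in\mathbb Z_L\times W\times[r]$ and starts in $(0,0,0)$. We call $\ell$ the *position* and $w$ the *register*. The transitions are
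$$
\begin{aligned}
\delta((\ell,w,o),a)&=(\ell+1,\;w,\;0),\\
\delta((\ell,w,o),b_k)&=(\ell,\;\pi_\ell(w+4\theta(w,o)),\;k)\qquad(k\ne0).
\end{aligned}
$$
A transition of the second kind *executes* the instruction $\ell$. The output of $(\ell,w,o)$ is
$$\big(o+(w\bmod2)+\mathbf 1_{\ell=0}\big)\bmod r.\tag{5}$$
The machine $A$ has $rLDj=Kj$ states.

To obtain a Mealy machine, give each transition the output of its target. For fixed $\ell$ and $w$, all states $(\ell,w,o)$ with $(w,o)$ not special have the same successors. We merge them, which changes no value on a nonempty word. This leaves
$$L\big(Dj+(rDi-Dj)\big)=Ki$$
states. Both machines are computable in polynomial time from $x$, $i$, $j$ and the certificates.

**The labels.** Since $\theta(w,0)=0$, the word $h(c)$ leads $A$ from $(0,w,0)$ to $(0,\pi_c(w),0)$. Consequently,
$$u_\ell(s,k,o)\ \text{ reaches }\ (\ell,\rho_k(s),o).\tag{6}$$
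For $o\ne0$, this holds because the last letter executes $\ell$ and cancels $\bar\ell$. The same cancellation occurs in $z_\ell(T)$ for a diagonal test. Therefore, for every test, $u_\ell(X)z_\ell(T)$ reaches $(0,\pi_{\mathsf{in}_T}(w_X),0)$, and likewise for $Y$.

In (2), the register is thus $2$ after $z_\ell(T)$. By Lemma 4(i) it is again $2$ after $h(\omega_T)$, and $\mathsf{out}$ turns it into $1$.

In (3), there are two cases. If $w_X\ne w_Y$, the register becomes $0$ and stays $0$. If $w_X=w_Y$, it becomes $2$ and then $\sigma^{\mathrm{val}_\beta(v)}(2)$. This is a multiple of $4$ by Lemma 4(i), so $\mathsf{out}$ fixes it.

Hence (2) always ends with an odd register and (3) with an even one. By (5), the values of $A$ on (2) and (3) differ.

**Claim 2.** *The values of $A$ on the domain of $S$ do not depend on $i$, $j$ or the certificates. They can be computed from $x$ in polynomial time.*

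*Proof.* The position and the third component of the state are determined by the input word. By (5), it remains to find the parity of the register. As $a$ does not change the register, it suffices to follow the base words.

The term $4\theta$ does not affect residues modulo $4$. Every instruction other than $\mathsf{out}$ and $\overline{\mathsf{out}}$ shifts the parity by a known constant. This constant is $1$ for $\mathsf{inc}$, is $t$ for $\mathsf{in}_T$, is $0$ for the swaps and the letters of $E_T$, and is the same for the respective inverses.

A base word executes $\mathsf{out}$ or $\overline{\mathsf{out}}$ in only two situations. The first is the last instruction of (2) or (3), where we have just determined the resulting parity. The second is an execution of $\ell$ or $\bar\ell$ inside $u_\ell$ or $z_\ell$, when $\ell\in\{\mathsf{out},\overline{\mathsf{out}}\}$. In that case, all instructions executed so far are among $\mathsf{inc}$, $\mathsf{swap}_k$, $\mathsf{out}$ and $\overline{\mathsf{out}}$. These act on residues modulo $4$ in a fixed way, so the register is known modulo $4$. $\square$

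We label the domain of $S$ with these values. At least one machine $A$ exists, namely for $i=f(x)$ and $j=g(x)$, so every word receives a single label. By Claim 2, all intended machines are consistent with $S$. This proves the second part of the theorem, as well as $\mathrm{me}(S)\le Kf(x)$ and $\mathrm{mo}(S)\le Kg(x)$.

**The converse.** Let $M$ be any Mealy or Moore machine consistent with $S$. If $M$ has at least $Lp^2$ states, then the required lower bound follows from (4). So assume that it has fewer. The *position* and *parity* of a sample word are the position and register parity that it reaches in $A$.

**Claim 3.** *If two prefixes of base words reach the same state of $M$, then they have the same position and the same parity.*

*Proof.* Let $u$ be such a prefix, with position $\ell$ and parity $\chi\in\{0,1\}$. For $1\le m\le L$, the label of $ua^m$ is $\chi$, except for the single $m$ with $\ell+m\equiv0\pmod L$. Since $L\ge3$, this sequence of labels determines $\chi$ and $\ell$. The sequence is in turn determined by the state of $M$ after $u$. $\square$

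**Claim 4.** *Let $T=(X,Y,\psi)$ be a test with $\psi$ unsatisfiable. Then, for every $\ell$, the words $u_\ell(X)$ and $u_\ell(Y)$ reach different states of $M$.*

*Proof.* Let $U=u_\ell(X)z_\ell(T)$, and consider the words $Uh(\omega')$ for prefixes $\omega'$ of $\omega_T$. They are prefixes of (2), have position $0$, and end with $a^L$.

Suppose that $p^2$ of these words reach distinct states. For each $m\in[L]$, delete their last $m$ letters. By determinism, the $p^2$ shortened words still reach distinct states. They have position $-m$, so by Claim 3 different values of $m$ give disjoint sets of states. Then $M$ has at least $Lp^2$ states, contrary to our assumption.

Thus these words reach fewer than $p^2$ states. Apply Lemma 4(ii) to the automaton over $E_T$ that starts in the state of $M$ after $U$ and in which $e$ acts as $h(e)$. We obtain $v\in R_T$ such that $Uh(v)$ and $Uh(\omega_T)$ reach the same state.

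If $u_\ell(X)$ and $u_\ell(Y)$ reached the same state, then so would $Uh(\omega_T)$ and $u_\ell(Y)z_\ell(T)h(v)$. After the nonempty suffix $h(\mathsf{out})$, the machine $M$ would have the same value on (2) and (3). But their labels differ. $\square$

Now consider the $Kf(x)$ words
$$u_\ell(s,o,o)\qquad(\ell\in[L],\ s\in[Df(x)],\ o\in[r]).$$
By (6), such a word has position $\ell$ and the parity of $s$. Two of them that differ in position or parity reach different states by Claim 3. For any other two, the probes form a test with a formula $\phi_k$ where $k<f(x)$. This formula is unsatisfiable, so Claim 4 applies. Hence $M$ has at least $Kf(x)$ states.

Finally, let $M$ be a Moore machine, and consider the $Kg(x)$ words
$$u_\ell(s,0,o)\qquad(\ell\in[L],\ s\in[Dg(x)],\ o\in[r]).$$
By Claim 3, we need only compare two words with equal position and parity. If their indices differ, the probes form a test with a formula $\gamma_k$ where $k<g(x)$, and Claim 4 applies. If their indices agree, the words differ in $o$. By (5) and (6) they then have different labels, so a Moore machine sends them to different states. Hence $M$ has at least $Kg(x)$ states. This proves Theorem 3. $\square$

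The factor $K$ cannot be dropped unless $\mathsf P=\mathsf{NP}$. Bounded cost functions can be NP-hard to compute, whereas machines of bounded size over $\Sigma$ can be enumerated.

## 4. Consequences Regarding Conversion and Comparison

We apply Theorem 3 first to passing from one model to the other, and then to comparing the two optima. The statements about binary DFAs are the case $r=2$.

### Conversion

**Corollary 5.** *Both of the following promise problems are NP-hard on prefix-closed samples.*

*(i) Given $S$ and a minimum consistent Mealy machine, with $k$ states, distinguish $\mathrm{mo}(S)=k$ from $\mathrm{mo}(S)=rk$.*

*(ii) Given $S$ and a minimum consistent Moore machine, with $rk$ states, distinguish $\mathrm{me}(S)=k$ from $\mathrm{me}(S)=rk$.*

*Proof.* Let $\tau(x)=1$ if $x$ encodes a satisfiable formula, and $\tau(x)=r$ otherwise. This is a cost function. Apply Theorem 3 with $H=r$.

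For (i), take $f=1$ and $g=\tau$. The bounds $f(x)\le1$ and $g(x)\le r$ have trivial certificates. We can therefore compute a consistent Mealy machine with $K=\mathrm{me}(S)$ states, while $\mathrm{mo}(S)=K\tau(x)$.

For (ii), take $f=\tau$ and $g=r$. With $i=j=r$, we can compute a consistent Moore machine with $rK=\mathrm{mo}(S)$ states, while $\mathrm{me}(S)=K\tau(x)$. $\square$

In each part, the two cases are the extremes allowed by (1). So, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm is guaranteed to save a single state over the conversions behind (1), even on samples where a factor $r$ can be saved.

### Comparison

**Corollary 6.** *The following hold for arbitrary samples and for prefix-closed samples.*

*(i) Same-Size is $\Theta_2^p$-complete. So is deciding whether $\mathrm{mo}(S)=r\cdot\mathrm{me}(S)$.*

*(ii) Fix a rational $\alpha$ with $1<\alpha\le r$. Distinguishing $\mathrm{mo}(S)=\mathrm{me}(S)$ from $\mathrm{mo}(S)\ge\alpha\cdot\mathrm{me}(S)$ is possible in polynomial time with $O(\log n)$ parallel SAT queries, and it is many-one hard for $\mathsf P^{\mathsf{NP}}_{\parallel}[\log]$.*

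*Proof.* Both optima are at most the number $n$ of nodes in the prefix tree of $S$. For membership in (i), ask whether $\mathrm{me}(S)\le k$ and whether $\mathrm{mo}(S)\le k$, for all $k\le n$.

For (ii), ask these questions only for $k=\lfloor\alpha^m\rfloor$ with $0\le m\le\lceil\log_\alpha n\rceil$. Equal optima give equal answers. In the other case, the least $m$ with $\mathrm{me}(S)\le\alpha^m$ satisfies $\alpha^m<\alpha\cdot\mathrm{me}(S)\le\mathrm{mo}(S)$, so the answers differ.

For hardness we use the standard mind-change technique (Wagner, 1987; Beigel, 1991). Consider a polynomial-time algorithm that asks $k$ parallel SAT queries on input $x$. Let $V(Z)\in\{0,1\}$ be its verdict when exactly the queries in $Z$ are answered positively, with $1$ meaning acceptance. Let $Z^*$ be the set of satisfiable queries. Let $c(x)\le k$ be the largest $c$ for which there is a chain
$$\emptyset=Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_c\subseteq Z^*$$
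along which $V$ changes at every step. By maximality, $V(Z_c)=V(Z^*)$. Hence $V(Z^*)\equiv V(\emptyset)+c(x)\pmod2$.

A lower bound on $c(x)$ is certified by a chain together with satisfying assignments. Therefore
$$\kappa(x)=2k+1+V(\emptyset)-c(x)$$
is a cost function, and it is even exactly if $x$ is accepted. Apply Theorem 3 to the following pairs.

| Problem | $f$ | $g$ | $\kappa$ even | $\kappa$ odd |
|---|---|---|---|---|
| (i), first | $1+\lfloor\kappa/2\rfloor$ | $1+\lceil\kappa/2\rceil$ | $g=f$ | $g>f$ |
| (i), second | $1+\lceil\kappa/2\rceil$ | $r(1+\lfloor\kappa/2\rfloor)$ | $g=rf$ | $g<rf$ |
| (ii) | $r^{\lfloor\kappa/2\rfloor}$ | $r^{\lceil\kappa/2\rceil}$ | $g=f$ | $g=rf$ |

In every row, $f\le g\le rf$, and both are nondecreasing, efficiently computable functions of $\kappa$. They are polynomially bounded, in the last row because $k=O(\log|x|)$. Thus they are cost functions, and Theorem 3 gives the reductions. $\square$

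Part (ii) parallels the results of Chang et al. (1997), who showed that approximating one optimum within a constant factor takes about $\log\log n$ adaptive NP queries. Here a constant-factor approximation of the ratio $\mathrm{mo}(S)/\mathrm{me}(S)$ is free by (1), yet telling its two extreme values apart is already hard for $\mathsf P^{\mathsf{NP}}_{\parallel}[\log]$.
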